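# The Exact Minimax Regret of Data-Driven Newsvendor Pricing with Lipschitz Decision-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much profit a price-setting newsvendor must lose by learning from historical data. Demand is bounded, and expected sales are Lipschitz in the price and in $d$ features. The $N$ historical price–feature pairs are independent draws from a continuous positive density. We prove that the minimax regret at a given interior feature vector is $(\Gamma+o(1))(\log N/N)^{1/(d+3)}$, and we identify the constant $\Gamma$. It is governed by the volume of a convex neighborhood determined by the newsvendor's profit margin and the sensitivity of demand. A two-stage algorithm attains $\Gamma$ without knowing the sensitivity or the historical density. We also examine the nearest-neighbor model of Liu and Zhang (2023). Solved exactly and suitably tuned, it has the optimal order of regret. However, for every deterministic choice of the number of neighbors, it asymptotically needs at least $\frac12\left(\frac{d+3}{d+2}\right)^{d+2}$ times as many records to match the optimal worst-case regret.

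## 1. Introduction

A retailer who chooses both a price and an order quantity needs to know how the distribution of demand moves with the price. Often the only evidence is a history of prices, features and demands. Liu and Zhang (2023) weight the historical records by their similarity to a candidate decision and optimize with an approximate gradient descent (AGD) algorithm. Their main condition on the decision-dependent effect is $\epsilon$-sensitivity: the demand distribution is Lipschitz in the earth mover's distance.

Their guarantees give no rate in the sample size. Their error bounds for the convex and strongly convex variants also keep a term proportional to $\epsilon$, however much data is collected. We ask for the smallest regret that any method can guarantee when sensitivity is bounded in both price and features. The order of this regret follows from familiar nonparametric arguments and does not distinguish between reasonable methods. We therefore determine its leading constant.

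There are two difficulties. First, the usual analysis bounds regret by twice the uniform estimation error. This charges the noise twice and pays for smoothing bias at both the optimal and the chosen price. Second, price and features play different roles. The retailer can move to a nearby price but cannot move to nearby features. We show exactly which part of the bias is unavoidable.

### 1.1. Model and Approach Overview

Our starting observation is that a high average profit over neighboring prices implies a high profit at one of them. A weighted average therefore only needs to locate a promising price window. A vanishing fraction of the data can then select a price within it.

The contributions are as follows.

1. We prove a lower bound with an explicit constant for all policies, including AGD with any weights (Theorem 1). It covers general convex restrictions on the gradient of expected sales.

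2. We give an algorithm that attains this constant without knowing the restriction or the historical density (Theorem 2). Under Wasserstein sensitivity we compute the optimal neighborhood and its volume in closed form (Corollary 1).

3. We prove that the $k$-nearest-neighbor (kNN) model can attain the optimal order, but misses the constant for every deterministic sequence $k_N$ (Theorem 3).

Section 2 describes the model and the algorithm. Section 3 gives the minimax analysis, Section 4 treats the kNN model, and Section 5 concludes. Proofs are in the E-Companion.

### 1.2. Relevant Literature

*Distribution-free newsvendor pricing.* The weighting approach is due to Bertsimas and Kallus (2020), and $\epsilon$-sensitivity to Perdomo et al. (2020). Sun and Yu (2026) prove consistency for residual-based decision-dependent models. Besbes et al. (2023) characterize the worst-case regret of weighted policies for the contextual newsvendor without pricing. Han et al. (2026) find minimax rates, up to logarithms, for online pricing and ordering under a location model with censoring.

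*Optimization from noisy samples.* Wang et al. (2018) show that, in the worst case, optimizing a Hölder function has the same rate as estimating it uniformly, up to logarithms. Akhavan et al. (2022) give rates for passive data under strong convexity. Zhao (2026) obtains an exact constant for certified Lipschitz optimization in a high-confidence limit, with adaptively chosen queries.

*Exact nonparametric constants.* Our methods are closest to the work on sup-norm estimation by Korostelev (1993), Donoho (1994) and Bertin (2004). Related exact results concern the value of a maximum (Lepski 1993) and sup-norm testing (Lepski and Tsybakov 2000, Dümbgen and Spokoiny 2001). We borrow from this literature the lower bound with many disjoint bumps, and the use of the least favorable bump as a kernel. Reading a smoothed reward as the reward of a randomized action is also an established idea (Krishnamurthy et al. 2020).

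In summary, we know of no earlier exact constant for the minimax regret of Lipschitz optimization from passive data, with or without features. The new ingredients here are the neighborhood of Definition 1 and a matching two-stage argument.

## 2. Model Description

### 2.1. Model and Regret

We measure prices and the unit cost $c$ net of the salvage value, and scale demand to $[0,1]$. The realized profit, which is the negative of the cost in Liu and Zhang (2023), is
$$\pi(p,q,D)=p(D\wedge q)-cq,\qquad p\in[\underline p,\bar p],\quad q\in[0,1],$$
where $0<c<\underline p<\bar p$.

Put $m=d+1$ and $x=(p,z)\in\mathcal X=[\underline p,\bar p]\times[0,1]^d$. Demand has an unknown law $F_x$. Expected sales and expected profit are
$$S(x,q)=\mathbb E_{F_x}[D\wedge q],\qquad \Pi(x,q)=pS(x,q)-cq .$$

The current feature vector $z_0$ is a fixed interior point of $[0,1]^d$; the case $d=0$ is allowed. A policy maps the records $(X_i,D_i)_{i\le N}$, with $X_i=(P_i,Z_i)$, to a possibly randomized decision $(\hat p,\hat q)$. Its regret is
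$$\operatorname{Reg}_N(F)=\max_{p,q}\Pi((p,z_0),q)-\mathbb E\,\Pi((\hat p,z_0),\hat q).$$
Throughout,
$$L=\log N,\qquad r=(L/N)^{1/(m+2)},\qquad\text{so that}\qquad Nr^m=L/r^2 .$$

### 2.2. Screen-and-Validate Algorithm

Let $W_1,W_2,\dots$ enumerate the nonzero finite combinations, with nonnegative rational coefficients, of indicators of dyadic cubes in $\mathbb R^m$. Let $\mathcal P$ be an equally spaced price grid that contains both endpoints and has spacing between $r/(2L)$ and $r/L$.

**Algorithm 1 (Screen and Validate).**

1. Hold out the last $n_2=\lceil N/\sqrt L\rceil$ records, and put $n_1=N-n_2$.
2. Cover $[\underline p+rL,\bar p-rL]\times[0,1]$ by $O(L^2)$ congruent rectangles with sides at most $1/L$.
3. For each rectangle and each kernel $W_j$ with $j\le L$, maximize
$$\hat T(p,q)=\sum_{i\le n_1}w_i(p)\,\pi(P_i,q,D_i),\qquad w_i(p)\propto W_j\!\left(\frac{X_i-(p,z_0)}r\right),$$
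over the points of the rectangle with $p\in\mathcal P$. The weights sum to one, and are taken uniform if all kernel values vanish. Record the maximizing price.
4. Let $\mathcal S$ consist of the grid prices within $3rL$ of a recorded price or of an endpoint.
5. Return the $(p,q)\in\mathcal S\times[0,1]$ that maximizes the average of $\pi(p,q,D_i)$ over the $\lceil L^{1/4}/r^2\rceil$ held-out records nearest to $(p,z_0)$.

Step 5 is the kNN model restricted to a shortlist of $O(L^5)$ prices. Because the list is short, its selection error is negligible.

## 3. Minimax Analysis

### 3.1. Preliminaries

For a compact convex set $K$, write $h_K(y)=\max_{\nu\in K}\nu\cdot y$. Let $e_1$ be the unit vector in the price direction.

**Assumption 1 (Historical coverage).** The records are i.i.d., $X_i$ has a continuous positive density $g$ on $\mathcal X$, and $D_i\mid X_i\sim F_{X_i}$.

**Assumption 2 (Bounded sensitivity).** The set $K\subset\mathbb R^m$ is compact and convex, has nonempty interior, contains $0$, and satisfies $\bar\theta:=h_K(-e_1)>0$. The demand model belongs to the class $\mathcal F(K)$ defined by
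$$S(x,q)-S(x',q)\le h_K(x-x')\qquad\text{for all }x,x',q .$$

Assumption 2 says that the gradient of expected sales lies in $K$. A ball corresponds to $\epsilon$-sensitivity, imposed here on the features as well as the price. A half-ball adds the requirement that sales fall with price. We do not assume that demand has a smooth density. All limits keep $K$, $g$ and the other model parameters fixed.

**Definition 1 (Optimal neighborhood).** For $0\le\theta\le\bar\theta$, let $C_\theta=K+\theta e_1$ and $C_\theta^0=\{\nu\in C_\theta:\nu_1=0\}$. Define
$$\varphi_\theta(y)=h_{C_\theta}(-y)+h_{C_\theta^0}(y),\qquad U_\theta=\{y:\varphi_\theta(y)\le1\}.$$

Where expected sales equal $p\theta$, the gradient of expected profit lies in $pC_\theta$. The first term of $\varphi_\theta$ bounds how quickly profit can fall away from an optimum. The second bounds how far a record with different features can outperform the best nearby price at $z_0$.

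The function $\varphi_\theta$ is the support function of $C_\theta^0-C_\theta$, which contains $0$. It is therefore nonnegative, convex and positively homogeneous. We write $|U_\theta|\in(0,\infty]$ for the volume of $U_\theta$.

Expected sales cannot exceed the order, and optimal profit is nonnegative. The relevant triples therefore form the set
$$\mathcal T=\{(p,q,\theta)\in[\underline p,\bar p]\times[0,1]\times[0,\bar\theta]:\ cq\le p^2\theta\le pq\}.$$
With $1/\infty=0$, define
$$a(p,q,\theta)=\left[\frac{(m+1)\,p\theta\,(q-p\theta)}{g(p,z_0)\,|U_\theta|}\right]^{1/(m+2)},\qquad \Gamma=\sup_{\mathcal T}\ p\,a(p,q,\theta).\tag{1}$$

### 3.2. Regret Under the General Sensitivity Condition

**Theorem 1 (Lower bound).** Under Assumptions 1 and 2, $0<\Gamma<\infty$. Every sequence of policies, even one that knows $K$ and $g$, satisfies
$$\liminf_{N\to\infty}\ r^{-1}\sup_{F\in\mathcal F(K)}\operatorname{Reg}_N(F)\ge\Gamma .$$
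It suffices to take the supremum over models in which all $F_x$ are supported on a common pair $\{0,q_0\}$.

The hard instances have constant profit over a price interval, apart from one narrow peak. Finding the peak requires about $\log(1/r)$ units of information. The number $a(p,q,\theta)$ is the normalized height at which the least informative peak supplies that amount.

**Theorem 2 (Attainment).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\limsup_{N\to\infty}\ r^{-1}\sup_{F\in\mathcal F(K)}\operatorname{Reg}_N(F)\le\Gamma .$$
Consequently, the minimax regret is $(\Gamma+o(1))(\log N/N)^{1/(d+3)}$.

Algorithm 1 uses neither $K$ nor $g$. Knowing them, or knowing that sales are monotone in price when this is true, cannot improve its leading constant.

### 3.3. Regret Under the Wasserstein Condition

Let $\mathcal F_\epsilon$ be the class of models for which the earth mover's distance between $F_x$ and $F_{x'}$ is at most $\epsilon\|x-x'\|_2$. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, with $\omega_0=1$. Put $A_d=2\omega_d\,d!/(2d+1)!!$.

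**Corollary 1 (Explicit constant).** Under Assumption 1, Theorems 1 and 2 hold over $\mathcal F_\epsilon$ with $\bar\theta=\epsilon$ and
$$|U_\theta|=A_d\,\epsilon^{-m}\left(1-\theta^2/\epsilon^2\right)^{-(m+1)/2}.$$
If also $\epsilon\bar p^{\,2}\le c$, so that the cap on demand does not bind in (1), then
$$\Gamma=\epsilon\left[\frac2{A_d}\left(\frac{d+2}{d+4}\right)^{(d+4)/2}\max_p\frac{p^{d+5}(p-c)}{c\,g(p,z_0)}\right]^{1/(d+3)}.\tag{2}$$

Even in this isotropic class, $U_\theta$ is not a ball centered at the candidate price. Along the price axis it extends from $-1/(\epsilon+\theta)$ to $1/(\epsilon-\theta)$. It reaches further toward higher prices because a larger margin partly offsets lost sales.

Formula (2) also identifies the best price history in its regime. For a fixed feature density at $z_0$, the constant is smallest when $g(p,z_0)\propto p^{d+5}(p-c)$.

## 4. Comparison with the Nearest-Neighbor Model

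The kNN model of Liu and Zhang (2023) is
$$\max_{p,q}\ \frac1k\sum_{i\in\mathcal N_k(p)}\pi(p,q,D_i),\tag{3}$$
where $\mathcal N_k(p)$ indexes the $k$ records nearest to $(p,z_0)$. We allow Euclidean distance after any fixed invertible linear change of coordinates. As in their mixed-integer formulation, distance ties are resolved in favor of the objective.

**Theorem 3 (Order and constant of the kNN model).** Suppose Assumptions 1 and 2 hold and the policy returns a global maximizer of (3).

(a) If $k=\lceil L/r^2\rceil$, its worst-case regret is $O(r)$.

(b) For every deterministic sequence $1\le k_N\le N$,
$$\liminf_{N\to\infty}\ r^{-1}\sup_{F\in\mathcal F(K)}\operatorname{Reg}_N(F)\ge\chi_m^{1/(m+2)}\,\Gamma,\qquad \chi_m=\frac12\left(\frac{m+2}{m+1}\right)^{m+1}.$$

Both statements also hold over $\mathcal F_\epsilon$.

Multiplying $N$ by $\chi_m$ asymptotically divides $r$ by $\chi_m^{1/(m+2)}$. Thus model (3) needs at least $\chi_m$ times as many records as Algorithm 1 for the same worst-case regret. This factor is $9/8$ without features and increases to $e/2\approx1.36$ as $d$ grows. A better solver for (3) cannot remove the loss.

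## 5. Conclusion

Under bounded demand, Lipschitz sensitivity and continuous positive coverage, we have determined the minimax regret of data-driven newsvendor pricing to first order. The order achieved by an exactly solved, suitably tuned kNN model cannot be improved. Its constant can be improved, down to $\Gamma$ and no further.

The results are asymptotic. Algorithm 1 is designed to establish attainability, and we make no claim about its performance on small samples. We have not determined the exact constant of the kNN model, or separate constants for kernel and tree weights. Exact constants for smoother demand classes are also left open.

# E-Companion

## EC.1. Auxiliary Results

For a triple $(p_0,q_0,\theta)$, abbreviate $\varphi=\varphi_\theta$, $U=U_\theta$, $C=C_\theta$, $C^0=C_\theta^0$ and $a=a(p_0,q_0,\theta)$. Also put
$$g_0=g(p_0,z_0),\qquad\sigma^2=p_0\theta(q_0-p_0\theta),\qquad\tau^2=\frac{2\sigma^2}{(m+2)g_0}.$$
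Write $y=(u,v)\in\mathbb R\times\mathbb R^d$. Since $|\{\varphi\le t\}|=t^m|U|$, for $b>0$ we have
$$\|(b-\varphi)_+\|_2^2=\frac{2|U|\,b^{m+2}}{(m+1)(m+2)}.\tag{EC.1}$$
In particular, $\|(a-\varphi)_+\|_2=\tau$ when $|U|<\infty$.

We use three standard facts about independent centered random variables.

- **Bernstein's maximal inequality** (Boucheron et al. 2013, Chapter 2). Suppose each of $M$ sums has terms bounded by $B$ and variance at most $s^2$. Their expected maximum is at most $\sqrt{2s^2\log M}+B\log M$.
- **The VC inequality** (ibid., Chapter 13). If $|\xi_i|\le1$ and $\mathcal A$ is a family of subsets of $\{1,\dots,n\}$ of bounded VC dimension, then $\mathbb E\max_{A\in\mathcal A}|\sum_{i\in A}\xi_i|=O(\sqrt n)$.
- **Kolmogorov's lower bound** (Ledoux and Talagrand 1991, Lemma 8.1). For each $\gamma>0$ there are $c_1,c_2>0$ with the following property. If $|\xi_i|\le1$, $s^2=\sum\mathbb E\xi_i^2$ and $c_1s\le t\le c_2s^2$, then $\mathbb P(\sum\xi_i>t)\ge e^{-(1+\gamma)t^2/(2s^2)}$.

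**Lemma EC.1 (Regular design).** Each statement below holds outside an event of probability $O(1/N)$ that depends only on the $X_i$.

(a) Let $n\in\{n_1,N\}$ and $p_N\to p_0$. For every bounded, compactly supported, Riemann integrable $f$,
$$\frac1{Nr^m}\sum_{i\le n}f\!\left(\frac{X_i-(p,z_0)}r\right)\to g_0\int f,$$
uniformly over $p\in[\underline p+rL,\bar p-rL]$ with $|p-p_N|\le2/L$.

(b) Among $n\le N$ records, with $k\ge L^2$ and $k/n\to0$, the $k$ nearest neighbors of every $(p,z_0)$ lie within distance $O((k/n)^{1/m})$ of it.

*Proof.* For (a), use a lattice of cubes of side $r/L$. Each cube inside $\mathcal X$ has expected count of order $r^{-2}L^{1-m}$. By Chernoff's bound and a union bound, all these counts are within a factor $1\pm1/L$ of their means. Now compare the sum with upper and lower Riemann sums, using the continuity of $g$.

For (b), take a price grid of spacing $(k/n)^{1/m}$. A ball around a grid point, with radius a large multiple of this spacing, has expected count at least $2k$. Apply Chernoff's bound and a union bound again. ∎

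**Lemma EC.2 (Uniformity in the order quantity).** Condition on the $X_i$, and put
$$\zeta_w(t)=\sum_iw_i\big(\mathbb 1\{D_i>t\}-\mathbb P(D_i>t\mid X_i)\big).$$
For $M$ fixed vectors with $\|w\|_2\le\omega$ and any interval $J$,
$$\mathbb E\max_w\int_J|\zeta_w(t)|\,dt\le|J|\,\omega\sqrt{\log(2M)/2}.$$

*Proof.* Jensen's inequality and Hoeffding's lemma give $\mathbb E\exp(s|J|^{-1}\int_J|\zeta_w|)\le2e^{s^2\omega^2/8}$ for $s>0$. Sum over $w$, take logarithms and optimize over $s$. ∎

Since $D\wedge q=\int_0^q\mathbb 1\{D>t\}\,dt$, this lemma controls the noise in weighted sales uniformly in $q$.

**Lemma EC.3 (Hard instances).** Fix $p_0\in(\underline p,\bar p)$, $\theta\in(0,\bar\theta)$, $q_0\in(p_0\theta,1]$, $\eta\in(0,1)$ and $b>0$. Put $R=p_0^2\theta$ and
$$\beta_{p'}(x)=(1-\eta)\big(rb-\varphi(x-(p',z_0))\big)_+ .$$
Then $U$ is bounded. Moreover, there are a closed interval $I$ with $p_0$ in its interior and a function $\mu$ on $\mathcal X$ with the following properties.

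(i) For every $p$, $p\,\mu(p,z_0)\le R$.

(ii) Near $I\times\{z_0\}$, $\mu(p,z)=R/p+\psi(z-z_0)$, where $\psi$ is Lipschitz and positively homogeneous.

(iii) For large $N$, all $p'\in I$ and $t=O(r)$, the models supported on $\{0,q_0\}$ with mean $\mu+t$ or $\mu+t+\beta_{p'}$ belong to $\mathcal F(K)$.

*Proof.* Choose an interior point $\nu$ of $K$ with $\nu_1=-\theta$, and $\rho>0$ such that $K$ contains the ball of radius $\rho$ around $\nu$. Then $\varphi(y)\ge\rho\|y\|$, so $U$ is bounded.

Put $C'=(1-\eta)C+\eta(\nu+\theta e_1)$. Let $\psi$ be the support function of its slice with first coordinate zero. It depends only on $v$, and
$$h_{C'}(-y)+\psi(v)=(1-\eta)\varphi(y).$$
With $x'=(p',z_0)$, it follows that
$$\psi(z-z_0)+\beta_{p'}(x)=\max\{\psi(z-z_0),\ (1-\eta)rb-h_{C'}(x'-x)\}.$$
By subadditivity, each function $f$ inside the maximum satisfies $f(x+y)-f(x)\le h_{C'}(y)$. So does their maximum.

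Let $H(p)=R/p$ on a small interval around $p_0$, continued outside it along the tangent lines. By convexity, $H(p)\le R/p$ everywhere. If the interval is small enough, $|H'+\theta|\le\eta\rho$ everywhere. The increments of $H+\psi$ and of $H+\psi+\beta_{p'}$ are then at most
$$(1-\eta)h_K(y)+\eta(\nu\cdot y+\rho\|y\|)\le h_K(y).$$

Let $\mu$ be $H+\psi$ clipped to $[\delta,q_0-\delta]$, where $0<\delta<\min\{R/\bar p,\ q_0-p_0\theta\}$. Clipping preserves the increment bound because $h_K\ge0$. It preserves (i) by the choice of $\delta$. It is inactive near $I\times\{z_0\}$ if $I$ is small enough, which gives (ii).

Finally, under a law on $\{0,q_0\}$, expected sales equal the mean multiplied by $\min\{q/q_0,1\}$. This proves (iii). ∎

For a law on $\{0,q_0\}$ with mean $\bar\mu$, profit equals $(q/q_0)(p\bar\mu-cq_0)$ when $q\le q_0$, and decreases in $q$ beyond $q_0$. We use this for both true and empirical laws.

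## EC.2. Proofs

### Proof of Theorem 1

The functions $\varphi_\theta$ are uniformly Lipschitz. Hence $|U_\theta|$ is bounded away from zero and $\Gamma<\infty$. Taking $\theta>0$ small and $q\in(p\theta,p^2\theta/c)$ shows that $\Gamma>0$.

At $\theta=\bar\theta$ we have $\varphi_\theta(e_1)=0$. The convex set $U_\theta$ then contains a ray and a ball, so its volume is infinite. Thus $a>0$ requires $0<\theta<\bar\theta$ and $p\theta<q$. By slightly decreasing $q$ and then perturbing $p$, we can approach $\Gamma$ through triples satisfying
$$p_0\in(\underline p,\bar p),\qquad0<\theta<\bar\theta,\qquad p_0\theta<q_0\le1,\qquad V:=p_0^2\theta-cq_0>0.\tag{EC.2}$$
Fix such a triple and apply Lemma EC.3 with $b=a$.

Choose $M\asymp1/(rL)$ prices $p_j$ within $1/L$ of $p_0$, spaced by a large multiple of $r$. The supports of the bumps $\beta_{p_j}$ then project onto disjoint price intervals $I_j$. Note that $\log M\sim L/(m+2)$. Let $\mathbb P_0$ be the law of the data under mean $\mu$, and $\mathbb P_j$ the law under mean $\mu+\beta_{p_j}$.

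Under model $j$, every decision with price outside $I_j$ earns at most $V$. The decision $(p_j,q_0)$ earns $V+(1-\eta)p_jar$.

Let $\Lambda_j=\log(d\mathbb P_j/d\mathbb P_0)$. The Kullback–Leibler divergence between the two demand laws at $x$ is
$$(1+O(r))\,\frac{\beta_{p_j}(x)^2}{2\mu(x)(q_0-\mu(x))}.$$
Therefore, uniformly in $j$,
$$\mathbb E_j\Lambda_j=(1+o(1))\frac{Ng_0r^{m+2}(1-\eta)^2\tau^2}{2\sigma^2}=(1+o(1))(1-\eta)^2\log M .$$
The log-likelihood ratio of one record has second moment $O(r^{m+2})$, so $\operatorname{Var}_j\Lambda_j=O(L)$. Chebyshev's inequality gives $\mathbb P_j(\Lambda_j>(1-\eta)\log M)\to0$ uniformly in $j$. Hence
$$\frac1M\sum_j\mathbb P_j(\hat p\in I_j)\le o(1)+M^{-\eta}\sum_j\mathbb P_0(\hat p\in I_j)\le o(1)+M^{-\eta}\to0 .$$
Some model thus has regret at least $(1-\eta-o(1))\,p_0ar$. Let $\eta\to0$ and take the supremum over the triples. ∎

### Proof of Theorem 2

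Let $V^*$ be the optimal profit, and $V_{\mathcal S}$ the best true profit over $\mathcal S\times[0,1]$. Profits are bounded, so events of probability $O(1/N)=o(r)$ can be ignored.

**Step 1: Validation costs $o(r)$.** The shortlist has $O(L^5)$ prices and is independent of the held-out records. For $k=\lceil L^{1/4}/r^2\rceil$, Lemma EC.1(b) bounds the bias of the held-out averages by
$$O\big((k/n_2)^{1/m}\big)=O(rL^{-1/(4m)}).$$
Lemma EC.2 bounds their expected maximal noise, over $\mathcal S$ and all $q$, by $O(\sqrt{\log L/k})=o(r)$. The returned decision therefore has expected profit at least $\mathbb EV_{\mathcal S}-o(r)$, uniformly in $F$. It remains to bound $V^*-\mathbb EV_{\mathcal S}$.

**Step 2: Reduction to one triple.** Take a subsequence of models along which $(V^*-\mathbb EV_{\mathcal S})/r$ approaches its worst-case limit superior. Let $(p_N,q_N)$ be optimal decisions and $s_N$ their expected sales. Passing to a further subsequence, assume $(p_N,q_N,s_N/p_N)\to(p_0,q_0,\theta)$. Let $p^\circ$ be a grid price nearest to $p_N$. Replacing $p_N$ by $p^\circ$ costs $O(r/L)$.

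If $p_N$ is within $2rL$ of an endpoint infinitely often, then $p^\circ\in\mathcal S$ along those indices and the limit is zero. Otherwise $(p^\circ,q_N)$ lies in a rectangle $B$ of Algorithm 1. For small $t>0$, Assumption 2 and optimality give
$$(p_N+t)(s_N-t\bar\theta)\le p_Ns_N,$$
so $s_N\le p_N\bar\theta$. Also $s_N\le q_N$ and $V^*\ge0$. Thus $(p_0,q_0,\theta)\in\mathcal T$.

**Step 3: Choice of kernel.** Fix $b>a$. By (EC.1), $\|(b-\varphi)_+\|_2>\tau$, where the norm may be infinite. Let $W$ be the restriction of $(b-\varphi)_+$ to a ball so large that $\|W\|_2>\tau$. Since $\int W\varphi=b\int W-\|W\|_2^2$, we obtain
$$\frac{\int W\varphi+\tau\|W\|_2}{\int W}<b.\tag{EC.3}$$
This strict inequality survives sufficiently accurate $L^2$ approximation on a common bounded set. We may therefore take $W$ to be one of the $W_j$. Algorithm 1 uses it for all large $N$.

Write $\langle f\rangle=\int Wf/\int W$. From now on, condition on a design satisfying Lemma EC.1(a).

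**Step 4: Bias.** For $x=(p,z)$ and $x'=(p',z')$,
$$\Pi(x,q)-\Pi(x',q)\le p\,h_K(x-x')+(p-p')S(x',q).$$
Suppose $x,x'$ are within $O(1/L)$ of $(p_N,z_0)$ and $|q-q_N|\le1/L$. Then $p\to p_0$ and $S(x',q)\to p_0\theta$ uniformly, so
$$\Pi(x,q)-\Pi(x',q)\le p_0h_C(x-x')+o(1)\|x-x'\|.\tag{EC.4}$$
Let $\bar T(p,q)=\sum_iw_i(p)\Pi(X_i,q)$, the conditional mean of $\hat T(p,q)$. Applying (EC.4) with $x=(p^\circ,z_0)$ and $x'=X_i$ gives
$$\bar T(p^\circ,q_N)\ge V^*-rp_0\langle h_C(-\,\cdot)\rangle-o(r).\tag{EC.5}$$

For a bound in the other direction, the minimax theorem yields
$$\inf_{t\in\mathbb R}h_C(y-te_1)=\max_{\nu\in C}\inf_{t\in\mathbb R}(\nu\cdot y-t\nu_1)=h_{C^0}(y).$$
Fix $\eta>0$. By Dini's theorem there is $t_0<\infty$ such that
$$\min_{|t|\le t_0}h_C(y-te_1)\le h_{C^0}(y)+\eta\qquad\text{on the support of }W.$$
Put $G(p,q)=\max_{|t|\le t_0}\Pi((p+rt,z_0),q)$. For each record $X_i=(p,z_0)+ry_i$ with positive weight, let $t_i$ attain the minimum at $y_i$. Apply (EC.4) with $x=X_i$ and $x'=(p+rt_i,z_0)$, and average. Uniformly on $B$,
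$$\bar T(p,q)\le G(p,q)+rp_0\big(\langle h_{C^0}\rangle+\eta\big)+o(r).\tag{EC.6}$$

**Step 5: Noise.** Put $\xi=\hat T-\bar T$. By Lemma EC.1(a), uniformly over the prices in $B$,
$$\|w(p)\|_2^2=(1+o(1))\frac{r^2\|W\|_2^2}{Lg_0(\int W)^2},\qquad\max_iw_i(p)=O(r^2/L).$$
Since $0\le D\wedge q\le q$, its variance is at most $S(q-S)$. Therefore
$$\operatorname{Var}\xi(p,q_N)\le(p_0^2\sigma^2+o(1))\|w(p)\|_2^2 .$$
Also $\log|\mathcal P|\sim L/(m+2)$. Bernstein's maximal inequality now gives
$$\mathbb E\max_p\xi(p,q_N)\le rp_0\,\tau\|W\|_2\Big/\!\int W+o(r).$$
Letting $q$ range over the side of $B$ adds only $O(r/L)$. This follows from Lemma EC.2 with weights $w_i(p)P_i$ and $|J|\le1/L$.

**Step 6: Conclusion.** Let $(\tilde p,\tilde q)$ maximize $\hat T$ on $B$. Then
$$\bar T(\tilde p,\tilde q)\ge\bar T(p^\circ,q_N)+\xi(p^\circ,q_N)-\max_B\xi ,$$
and $\xi(p^\circ,q_N)$ has mean zero. Every price within $t_0r$ of $\tilde p$ is within $r/L$ of the shortlist, so $V_{\mathcal S}\ge G(\tilde p,\tilde q)-o(r)$.

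Combining (EC.3), (EC.5), (EC.6) and Step 5,
$$V^*-\mathbb EV_{\mathcal S}\le rp_0(b+\eta)+o(r).$$
Let $b\downarrow a$ and $\eta\downarrow0$, and use $p_0a\le\Gamma$. ∎

### Proof of Corollary 1

Let $K$ be the centered ball of radius $\epsilon$. Since $D\wedge q$ is 1-Lipschitz in $D$, we have $\mathcal F_\epsilon\subset\mathcal F(K)$. For laws on $\{0,q_0\}$, the earth mover's distance is the absolute difference of the means. Hence $\mathcal F_\epsilon$ contains all the hard instances, and both theorems apply.

By scaling, it suffices to compute the volume for $\epsilon=1$ and $\theta<1$. With $\gamma=\sqrt{1-\theta^2}$,
$$\varphi_\theta(u,v)=\sqrt{u^2+\|v\|^2}-\theta u+\gamma\|v\| .$$
Solving the resulting quadratic inequality shows that $\varphi_\theta\le1$ is equivalent to
$$\big(\gamma^2u-\theta(1-\gamma\|v\|)\big)^2\le1-2\gamma\|v\| .$$
The section of $U_\theta$ at $v$ thus has length $2\gamma^{-2}\sqrt{(1-2\gamma\|v\|)_+}$. Integrating over $v$ gives $A_d\gamma^{-d-2}$.

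If $\epsilon\bar p^{\,2}\le c$, the best $q$ in (1) is $p^2\theta/c\le1$. It remains to maximize $\theta^2(1-\theta^2/\epsilon^2)^{(m+1)/2}$. The maximum is at $\theta^2=2\epsilon^2/(m+3)$, which gives (2). ∎

### Proof of Theorem 3

The difference of two squared distances to $(p,z_0)$ is affine in $p$. Almost surely, the ranking of the records therefore changes at most $\binom N2$ times, by one transposition at a time. So there are at most $N^2$ neighbor sets, and each is cut out by a ball of the metric.

**Part (a).** Lemma EC.1(b) bounds the bias by $O(r)$. Lemma EC.2 bounds the expected maximal noise by $O(\sqrt{L/k})=O(r)$. Regret is at most twice the uniform error.

**Part (b).** Pass to a subsequence that realizes the limit inferior and along which $k/(Nr^m)\to\kappa\in[0,\infty]$. We use only instances from Lemma EC.3, so the argument also applies to $\mathcal F_\epsilon$. Define the score
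$$\hat H(p)=\frac pk\sum_{i\in\mathcal N_k(p)}D_i-cq_0 .$$
A maximizer of (3) either has $\hat q=0$ or has $\hat p\in\arg\max\hat H$. If some score is positive, then $\hat q=q_0$.

*Case 1: $0<\kappa<\infty$.* Fix a triple satisfying (EC.2). Use the mean $\mu+\beta_{p_0}$ with $b=\chi_m^{1/(m+2)}a$. Let $I_0$ be the price projection of the support of the bump.

Let $A$ be the centered ball of the metric with volume $\kappa/g_0$. By Lemma EC.1(a), uniformly for $|p-p_0|\le1/L$, the rescaled neighbors $(X_i-(p,z_0))/r$ become uniformly distributed on $A$. Without the bump, the conditional mean score would therefore be
$$V+rp_0\bar\psi+o(r),$$
where $\bar\psi$ is the average of $-\theta u+\psi(v)$ over $A$.

We next bound the contribution of the bump. Among sets of volume $t^m|U|$, the integral of $(b-\varphi)_+$ is largest on $tU$. There it equals $|U|t^m(b-\frac m{m+1}t)$ for $t\le b$, and it is constant for $t\ge b$. After division by the square root of the volume, the maximum occurs at $t=\frac{m+1}{m+2}b$. Using (EC.1), every set $A'$ of finite positive volume satisfies
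$$\frac1{\sqrt{|A'|}}\int_{A'}(b-\varphi)_+\le\chi_m^{-1/2}\|(b-\varphi)_+\|_2=\tau .$$

The neighbor sets of prices in $I_0$ involve $O(k)$ records in total. By the VC inequality, their maximal noise is $O_P(k^{-1/2})=o_P(r)$. Consequently,
$$\max_{I_0}\hat H\le V+rp_0\left[\bar\psi+(1-\eta)\tau/\sqrt{|A|}+o_P(1)\right].\tag{EC.7}$$

Now choose $M\asymp1/(rL)$ prices within $1/L$ of $p_0$ whose neighbor sets avoid one another and the bump. Given the design, their scores are independent. The total demand of each set has variance $(1+o(1))k\sigma^2$.

Put $t=(1-\eta/2)\,kr\tau/\sqrt{|A|}$. Then
$$\frac{t^2}{2k\sigma^2}\sim(1-\eta/2)^2\log M .$$
By Kolmogorov's lower bound, for large $N$ each total exceeds its mean by $t$ with probability at least $M^{-(1-\eta/2)}$. With probability tending to one, at least one does, and its score exceeds the bound (EC.7).

The policy then chooses $\hat p\notin I_0$ or $\hat q=0$, and loses at least $(1-\eta)p_0br$. Letting $\eta\to0$ and taking the supremum over the triples proves the claim in this case.

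*Case 2: $\kappa=0$.* Choose an interior $p_0$ and a small $\theta>0$, and set $q_0=p_0^2\theta/c\le1$. Use the mean $\mu-br$, with $b>0$ arbitrary and no bump. Ordering nothing earns zero, while ordering $q_0$ earns at most $-\underline p\,br$ at every price.

By Lemma EC.1(a), the neighbor sets near $p_0$ have radius $o(r)$. We can therefore find $M\asymp1/(rL)$ prices with disjoint neighbor sets and conditional mean scores at least $-O(r)$.

Pass to a subsequence on which $k$ is bounded or tends to infinity.

- If $k$ is bounded, each score is positive with probability bounded away from zero, since all $k$ demands may equal $q_0$.
- If $k\to\infty$, apply Kolmogorov's bound with $t$ a large multiple of $\sqrt k+kr$. Each score is positive with probability at least $e^{-O(1+kr^2)}=N^{-o(1)}$.

In both situations the policy orders $q_0$ with probability tending to one. Since $b$ is arbitrary, the worst-case regret divided by $r$ tends to infinity.

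*Case 3: $\kappa=\infty$.* Fix a triple satisfying (EC.2), an arbitrary $b>0$, and prices $p_1<p_2$ in $I$. Let $I_1,I_2$ be the price projections of the supports of $\beta_{p_1},\beta_{p_2}$. Let $t_j$ be the largest conditional mean score on $I_j$ under the mean $\mu$. It depends only on the design.

One of the events $\{t_1\le t_2\}$ and $\{t_2\le t_1\}$ has probability at least $1/2$. If the first does, use the mean $\mu+r+\beta_{p_1}$. Otherwise use $\mu-r+\beta_{p_2}$.

The maximal noise in all scores is $O_P(\sqrt{L/k})=o_P(r)$. The bump contains $O_P(Nr^m)$ records, so it changes any conditional mean score by $O_P(rNr^m/k)=o_P(r)$. The constant shift changes the conditional mean score at $p$ by exactly $\pm rp$. It therefore favors the interval without the bump by $(p_2-p_1+o(1))r$.

With probability at least $1/2-o(1)$, the policy misses the bump or orders nothing. It then loses at least $r\big((1-\eta)\underline p\,b-\bar p\big)$. Since $b$ is arbitrary, the worst-case regret divided by $r$ again tends to infinity. ∎
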